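\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Sharp and global forms of probable convexity,\\ with application to Correlated Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior inference in the Correlated Topic Model (CTM) is a non-concave problem. Than and Ho argued that, with $K$ topics, the logistic-normal function behind it is concave with high probability once a precision parameter exceeds $4\log K$. We lower this threshold to $2\log K$ and show that a second condition, involving the mean, is needed. Both conditions are sharp for isotropic covariance. We then prove a global version. Above $2.4\log K$, and for every mean, the function coincides with high probability with an explicit concave function of the topic ratios, plus a term in one variable. This gives a polynomial-time posterior sampler for documents drawn from CTM, with no assumption on the topics. For such documents we also locate the threshold for MAP inference. The problem is solvable in polynomial time when the precision is at least $K$ times a logarithmic factor, and it is NP-hard under randomized reductions at precision $K^{1-\eps}$.
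\end{abstract}

\section{Introduction}

Much of the effort in using a probabilistic model goes into its posterior distribution, especially when the prior is not conjugate. A standard example is the \emph{Correlated Topic Model} (CTM) of \citet{BL07}, where the topic mixture of a document has a logistic-normal prior \citep{AS80}. The log-posterior is not concave, and the usual variational methods \citep{BL07,WB13} carry no global guarantee.

\citet{TH13} proposed to ask whether the function is concave \emph{with high probability}. Let $K$ be the number of topics, and let $\lambda$ and $\sigma$ be the least eigenvalue and the largest diagonal entry of the prior precision matrix. Their main theorem states that for $\lambda\ge1$ the log-density of the prior, called the logistic-normal function, is concave with probability at least
\begin{equation}\label{eq:TH}
1-(K-1)^2\exp\{-(\lambda-1)^2/(2\sigma)\}.
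\end{equation}
This is informative when $(\lambda-1)^2/\sigma>4\log(K-1)$. They took it as evidence that maximum a posteriori (MAP) inference in CTM is usually tractable. We know of no later improvement of the bound. Their earlier work \citep{TH12} treats a different objective, without the Jacobian term of the density. The later algorithm of \citet{TD15} has guarantees for stationary points only.

We first determine when probable concavity holds. The condition $\lambda^2/\sigma\ge(2+\eps)\log K$ suffices, together with $\lambda\ge(2+\eps)\kappa$, where $\kappa$ measures how unevenly the prior weights the topics. For isotropic covariance, the probability of concavity tends to zero below either threshold. In particular, \eqref{eq:TH} does not hold for all means.

Concavity at a random point says little about algorithms, so we next prove a global statement. We construct a single concave function which, outside a set of probability at most $2K\exp\{-\frac5{12}(\lambda-1)^2/\sigma\}$, accounts for the whole logistic-normal function except for a term in one variable. No condition on the mean is needed.

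As a consequence, the posterior of a typical document can be sampled in polynomial time, from $2.4\log K$ upwards and for arbitrary topics. For comparison, \citet{SR11} observed that log-concave sampling applies to Dirichlet priors with parameters at least one, and \citet{AGKMM16} gave provable inference for sparse mixtures and well-conditioned topics. Sampling through a log-concave surrogate is an idea used by \citet{NW24} for inverse problems. They modify the likelihood away from an initial estimate, whereas we modify the prior, once for all documents.

Finally, we show that MAP inference has a much higher threshold. For documents of polynomial length drawn from the model, it reduces to a concave program when $\lambda^2/\sigma\ge CK\log K$, and it is NP-hard when $\lambda^2/\sigma=K^{1-\eps}$. Thus probable concavity does not by itself make MAP inference tractable. Between the two thresholds, CTM is a model in which sampling is easier than optimization, a phenomenon studied in another setting by \citet{Ma19}.

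\textsc{Organization:} Section~\ref{sec:def} fixes the two notions of probable convexity. Section~\ref{sec:LN} contains the main theorems on the logistic-normal function. Section~\ref{sec:MAP} treats MAP inference, Section~\ref{sec:alg} gives the sampler, and Section~\ref{sec:end} discusses what is left open.

\textsc{Notation:} Running times of our algorithms count operations on real numbers, including $\exp$ and $\log$.

\medskip\noindent
\begin{tabular}{rl}
$n$: & $K-1$, where $K\ge2$.\\
$\overline\Delta_K$: & the open simplex $\{x\in\R^K:\sum_kx_k=1,\ x_k>0\}$.\\
$\hat x$, $\log\tilde x$: & the vectors $(x_i)_{i\le n}$ and $(\log(x_i/x_K))_{i\le n}$.\\
$\one$, $e_i$: & the all-ones vector and the $i$th unit vector.\\
$\|\cdot\|$: & the Euclidean norm of a vector, or the operator norm of a matrix.\\
$\lambda_1(A)$: & the largest eigenvalue of a symmetric matrix $A$.\\
$A\preceq B$: & $B-A$ is positive semidefinite.\\
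$A\circ B$: & the entrywise product of matrices or vectors.\\
$\phi(u)$: & the nonnegative function $e^u-1-u$.\\
$o_P(1)$, $O_P(1)$: & terms whose norm tends to zero, or stays bounded, in probability.
\end{tabular}

\section{Probable convexity, pointwise and global}\label{sec:def}

Let $\Omega$ be a relatively open convex set carrying a probability density, and let $f$ be twice continuously differentiable on $\Omega$. We state the definitions for concavity. The first makes precise the notion that \citet{TH13} use in their proof.

\begin{defn}[probable concavity]
The function $f$ is \emph{concave at} $x$ if its second derivative at $x$ is nonpositive in every direction parallel to $\Omega$. It is \emph{$p$-concave} if it is concave at a random point with probability at least $p$.
\end{defn}

A $0.99$-concave function can have arbitrarily many isolated local maxima. An example is $-\mathrm{dist}(x,\mathbb Z)^2$ on a long interval, with the corners slightly rounded. This motivates a stronger notion.

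\begin{defn}[global probable concavity]
The function $f$ is \emph{globally $p$-concave} if some concave function, defined on a convex subset of $\Omega$, equals $f$ on a set of probability at least $p$.
\end{defn}

The second notion implies the first. Indeed, by Alexandrov's theorem a concave function has a second-order expansion almost everywhere, and this expansion agrees with that of $f$ at density points of the set where the two are equal.

\section{Concavity of the logistic-normal function}\label{sec:LN}

Let $\mu\in\R^n$, let $\Sigma$ be positive definite, and put $Q=\Sigma^{-1}$. The logistic-normal function is
\[
LN(x)=-\tfrac12(\log\tilde x-\mu)^\top Q(\log\tilde x-\mu)-\sum_{k=1}^K\log x_k,\qquad x\in\overline\Delta_K .
\]
Probabilities refer to $\log\tilde x\sim\mathcal N(\mu,\Sigma)$, so that $x$ has density proportional to $e^{LN(x)}$. It is essential to consider only directions parallel to the simplex. Since $LN(\alpha x)=LN(x)-K\log\alpha$, the full $K\times K$ Hessian is nowhere negative semidefinite.

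Let $\pi\in\overline\Delta_K$ be the point with $\log\tilde\pi=\mu$. Besides $\lambda=1/\|\Sigma\|$ and $\sigma=\max_iQ_{ii}\ge\lambda$, we use
\[
v=\|\Sigma^{1/2}(\Sigma\circ Q)\Sigma^{1/2}\|,\qquad \kappa=K\|\hat\pi\|^2 .
\]
We always have $\kappa<K$, and $\kappa<1$ when $\mu=0$. Fiedler's inequality says $I\preceq\Sigma\circ\Sigma^{-1}$, and the Schur product theorem gives $\Sigma\circ Q\preceq(I/\lambda)\circ Q\preceq(\sigma/\lambda)I$ \citep[Chapter 7]{HJ13}. Hence
\begin{equation}\label{eq:v}
\lambda^2/\sigma\le 1/v\le\lambda ,
\end{equation}
and $1/v=\lambda$ whenever $\Sigma$ is diagonal. In asymptotic statements, $\mu$ and $\Sigma$ may depend on $K$, while $\eps\in(0,1]$ is fixed.

\begin{thm}\label{thm:local}
Let $P$ be the probability that $LN$ is concave at $x$.
\begin{enumerate}
\item[(a)] If $h=\sqrt{\max\{1,\kappa\}/\lambda}<1/11$, then
\[
P\ge1-2K\exp\Big\{-\frac{(1-11h)^2}{2v\,(1+9\sqrt{\kappa/K})^2}\Big\}.
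\]
\item[(b)] If $1/v\ge(2+\eps)\log K$ and $\lambda\ge(2+\eps)\kappa$, then $P\to1$ as $K\to\infty$.
\item[(c)] If $\Sigma=I/\lambda$ and $\lambda\le(2-\eps)\max\{\log K,\kappa\}$, then $P\to0$ as $K\to\infty$.
\end{enumerate}
\end{thm}

Compared with \eqref{eq:TH}, the factor $K^2$ becomes $K$, which halves the threshold. Moreover $\lambda^2/\sigma$ is replaced by $1/v$, which can be larger by an arbitrary factor. Parts (b) and (c) settle the isotropic case.

\begin{cor}\label{cor:iso}
For $\Sigma=I/\lambda$ and any mean, the probability of concavity passes from $o(1)$ to $1-o(1)$ at $\lambda=(2+o(1))\max\{\log K,\kappa\}$.
\end{cor}

The condition on $\kappa$ cannot be removed. The mean $\mu=(\log K)e_1$ has $\pi_1>1/2$ and so $\kappa>K/4$, and part (c) gives the following.

\begin{cor}\label{cor:counter}
For $\mu=(\log K)e_1$ and $\Sigma=(4/K)I$ we have $P\to0$, although \eqref{eq:TH} tends to $1$.\footnote{The proof of Lemma 1 of \citet{TH13} treats a matrix of the form $\left(\begin{smallmatrix}0&-a\\-a^\top&*\end{smallmatrix}\right)$ as negative semidefinite, but such a matrix is indefinite for $a\ne0$. Their estimate remains valid for the directions that keep $x_K$ fixed, which are those with $\hat x^\top w=0$ in \eqref{eq:H} below.}
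\end{cor}

Our second theorem is global. It uses the rescaled topic ratios $t_i=e^{-\mu_i}x_i/x_K$, $i\le n$, which parameterize the simplex by $(0,\infty)^n$.

\begin{thm}\label{thm:global}
Let $\lambda>1$ and
\[
\tau=\frac{\lambda-1}{\sqrt{\sigma-5\lambda/9}+\sqrt\lambda/3}.
\]
Then $\tau^2\ge\frac56(\lambda-1)^2/\sigma$, and $\tau^2=(\lambda-1)^2/\lambda$ if $\Sigma=I/\lambda$.
\begin{enumerate}
\item[(a)] For every $\mu$, the function $LN(x)+K\log x_K$ is globally $p$-concave as a function of $t$, with $p=1-2Ke^{-\tau^2/2}$. The concave function can be evaluated in polynomial time.
\item[(b)] If $\tau^2\ge(2+\eps)\log K$ and $\kappa/\lambda\to0$, then $LN$ itself is globally $p$-concave on $\overline\Delta_K$, with $p\to1$ as $K\to\infty$.
\end{enumerate}
\end{thm}

So the global property already holds when $(\lambda-1)^2/\sigma\ge(2.4+\eps)\log K$, a range that includes values where \eqref{eq:TH} is negative. By Theorem~\ref{thm:local}(c), the constant $2$ in part (b) is optimal.

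\subsection{Proof of Theorem \ref{thm:local}}

To a point $x$ we attach
\[
\eta=\log\tilde x-\mu,\quad \xi=\Sigma^{-1/2}\eta,\quad z=Q\eta,\quad a=\one+z,\quad Z=\pi_K+\sum_{i\le n}\pi_it_i .
\]
Then $t_i=e^{\eta_i}$, $x_i=\pi_it_i/Z$, $x_K=\pi_K/Z$, and $\nabla_\eta\log Z=\hat x$. For random $x$, the vector $\xi$ is standard Gaussian, $\E zz^\top=Q$, and $\E z\eta^\top=I$. We also put
\[
X=\Sigma^{1/2}\diag(z)\Sigma^{1/2},\qquad b=\sqrt K\,\Sigma^{1/2}\hat x,\qquad c=\frac{\Sigma^{1/2}a}{\sqrt K}=\frac{\xi+\Sigma^{1/2}\one}{\sqrt K}.
\]

\begin{lem}\label{lem:id}
For $x,x'\in\overline\Delta_K$, let $w=\eta'-\eta$ and $s=\log(x_K'/x_K)$. Then
\begin{equation}\label{eq:id}
LN(x')-LN(x)-\nabla LN(x)^\top(x'-x)=K\phi(s)+e^s\sum_{i\le n}a_i\phi(w_i)+(e^s-1)a^\top w-\tfrac12w^\top Qw .
\end{equation}
The function $LN$ is concave at $x$ if and only if
\begin{equation}\label{eq:H}
\sum_{i\le n}a_iw_i^2-w^\top Qw+K(\hat x^\top w)^2-2(\hat x^\top w)(a^\top w)\le0\quad\text{for all }w\in\R^n .
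\end{equation}
This is equivalent to $\lambda_1(W)\le1$, where $W=\Sigma+X+bb^\top-bc^\top-cb^\top$.
\end{lem}

\begin{proof}
Since $x_i'/x_i=e^{w_i+s}$ for $i\le n$, we have $LN(x')-LN(x)=-a^\top w-Ks-\frac12w^\top Qw$. The partial derivatives of $LN$ are $-a_i/x_i$ for $i\le n$, and $-(K-\one^\top a)/x_K$ for the last coordinate. Hence
\[
\nabla LN(x)^\top(x'-x)=-e^s\sum_ia_i(e^{w_i}-1)-K(e^s-1),
\]
and subtracting gives \eqref{eq:id}. Now let $x'$ approach $x$ along a line. Then $s=-\hat x^\top w+O(\|w\|^2)$, so the second-order part of \eqref{eq:id} is half of the form in \eqref{eq:H}. Every direction $w$ occurs, because $x\mapsto\eta$ is a diffeomorphism. The substitution $w=\Sigma^{1/2}u$ turns the form into $u^\top(W-I)u$.
\end{proof}

Like \citet{TH13}, we control the random diagonal term by matrix concentration, but we apply it after the change of basis by $\Sigma^{1/2}$.

\begin{fact}[{\citealp[Theorem 4.1]{Tropp12}}]\label{fact:tropp}
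Let $A_k$ be fixed symmetric $n\times n$ matrices and $\xi_k$ independent standard Gaussians. For $u\ge0$,
$\Pr\big(\lambda_1(\sum_k\xi_kA_k)\ge u\,\|\sum_kA_k^2\|^{1/2}\big)\le ne^{-u^2/2}$.
\end{fact}

\begin{lem}\label{lem:X}
We have $\|\E X^2\|=v$, $\|X\|\le\sqrt v\,\|\xi\|$ and $\E\|X\xi\|^2\le3nv$. For $u\ge0$, $\Pr(\lambda_1(X)\ge u\sqrt v)\le ne^{-u^2/2}$.
\end{lem}

\begin{proof}
The matrix $X$ is linear in $\xi$, say $X=\sum_k\xi_kA_k$, and $\sum_kA_k^2=\E X^2=\Sigma^{1/2}(\Sigma\circ Q)\Sigma^{1/2}$. This gives the first claim, and Fact~\ref{fact:tropp} gives the last. For a unit vector $w$, Cauchy--Schwarz yields $|w^\top Xw|\le\|\xi\|(\sum_k\|A_kw\|^2)^{1/2}\le\sqrt v\|\xi\|$. Finally $X\xi=\Sigma^{1/2}(z\circ\eta)$, and the Gaussian fourth-moment formula gives $\E z_i\eta_iz_j\eta_j=1+Q_{ij}\Sigma_{ij}+I_{ij}$. Therefore, by \eqref{eq:v},
\[
\E\|X\xi\|^2=\one^\top\Sigma\one+\Tr\E X^2+\Tr\Sigma\le3nv .\qedhere
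\]
\end{proof}

We will also use the standard bound $\Pr(\|\xi\|>\sqrt K+u)\le e^{-u^2/2}$.

\begin{proof}[Proof of Theorem \ref{thm:local}]
(a) Let $u=(1-11h)/(\sqrt v(1+9\sqrt{\kappa/K}))$, so that $u\le\sqrt\lambda$ by \eqref{eq:v}. The variable $\eta_i-\hat\pi^\top\eta$ has variance at most $\|e_i-\hat\pi\|^2/\lambda\le2/\lambda$. It thus exceeds $\sqrt2$ with probability at most $e^{-\lambda/2}\le e^{-u^2/2}$. Outside an event of probability $(2n+1)e^{-u^2/2}$ we therefore have
\[
\lambda_1(X)\le u\sqrt v,\qquad\|\xi\|\le\sqrt K+u,\qquad\eta_i-\hat\pi^\top\eta\le\sqrt2\quad(i\le n).
\]
Jensen's inequality gives $Z\ge e^{\hat\pi^\top\eta}$, so $x_i\le e^{\sqrt2}\pi_i\le4.2\pi_i$. Hence $\|b\|\le4.2\sqrt{\kappa/\lambda}$, while $\|c\|\le1+h+u/\sqrt K$. Using $1/\sqrt\lambda\le\min\{h,\sqrt v\}$ and $h<1/11$,
\begin{align*}
\lambda_1(W)&\le h^2+u\sqrt v+\|b\|^2+2\|b\|\|c\|\\
&\le8.4h+27.04h^2+u\sqrt v\,(1+8.4\sqrt{\kappa/K})\le11h+(1-11h)=1 .
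\end{align*}

(b) We first describe $W$ whenever $K\to\infty$ and $v\to0$. Then $\lambda\to\infty$, so $\max_i\E(t_i-1)^2\to0$. It follows that
\begin{equation}\label{eq:Z}
Z=1+o_P(1),\qquad\|\hat x-\hat\pi\|=o_P(1)\|\hat\pi\| .
\end{equation}
Write $\sqrt K\Sigma^{1/2}\hat\pi=\sqrt\rho\,u_1$, where $u_1$ is a deterministic unit vector. We have $\rho\le\kappa/\lambda$, with equality if $\Sigma=I/\lambda$. Let $u_2$ be the unit vector along $\xi-(u_1^\top\xi)u_1$. This last vector has length $(1+o_P(1))\sqrt K$, and $u_1^\top\xi=O_P(1)$. By \eqref{eq:Z} and Lemma~\ref{lem:X},
\begin{equation}\label{eq:approx}
b=\sqrt\rho\,u_1+o_P(1)\sqrt{\kappa/\lambda},\qquad c=u_2+o_P(1),\qquad Xu_1=o_P(1),\qquad Xu_2=o_P(1).
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\{u_1,u_2\}^\perp$. If $\kappa/\lambda$ is bounded, \eqref{eq:approx} shows that
\[
W=\Pi X\Pi+\big[\rho\,u_1u_1^\top-\sqrt\rho\,(u_1u_2^\top+u_2u_1^\top)\big]+o_P(1).
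\]
The two main terms act on orthogonal subspaces, so
\begin{equation}\label{eq:max}
\lambda_1(W)=\max\Big\{\lambda_1(\Pi X\Pi),\ \tfrac12\big(\rho+\sqrt{\rho^2+4\rho}\big)\Big\}+o_P(1).
\end{equation}
The second entry increases with $\rho$ and equals $1$ at $\rho=1/2$. Under the hypotheses of (b) we have $\rho\le1/(2+\eps)$, so this entry is at most a constant less than $1$. The first entry is at most $\max\{0,\lambda_1(X)\}$. Lemma~\ref{lem:X} with $u^2=(2+\eps/2)\log K$ bounds it by $\sqrt{(2+\eps/2)/(2+\eps)}$ with probability tending to $1$. Hence $P\to1$.

(c) By passing to subsequences, it suffices to treat two cases.

Suppose first that $\lambda\le(2-\eps)\log K$. The $z_i$ are independent $\mathcal N(0,\lambda)$ variables, and each exceeds $\lambda$ with probability at least $K^{-1+\eps/2-o(1)}$. With probability tending to $1$, two of them do. Choose $w\ne0$ supported on those two coordinates with $\hat x^\top w=0$. The form in \eqref{eq:H} then equals $\sum_i(a_i-\lambda)w_i^2>0$.

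Otherwise $(2-\eps)\log K<\lambda\le(2-\eps)\kappa$. Then $v\to0$ and $\rho=\kappa/\lambda\ge1/(2-\eps)$. If $\rho$ is bounded, \eqref{eq:max} gives $P\to0$. If $\rho\to\infty$, then \eqref{eq:approx} gives $u_1^\top Wu_1\ge(1-o_P(1))\rho-O_P(1)\sqrt\rho$, and again $P\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}\label{sec:surrogate}

Put
\[
\gamma=\sqrt{\sigma-5\lambda/9},\qquad r=\tau/\sqrt\lambda,\qquad\psi(s)=1-(r-s)/3,\qquad y=z-\lambda\eta/3 .
\]
Cauchy--Schwarz gives $(\gamma+\sqrt\lambda/3)^2\le(1+\frac15)(\gamma^2+\frac59\lambda)=\frac65\sigma$, which is the stated bound on $\tau$. Also $\gamma\ge\frac23\sqrt\lambda$, with equality if $\Sigma=I/\lambda$. This gives the isotropic value of $\tau$, and shows that $0<r<1$ and $\tau\gamma\ge\frac23(\lambda-1)$. On $[-r,r]$ we have $\frac13\le\psi\le1$. Since $\tau\gamma=\lambda-1-\lambda r/3$,
\begin{equation}\label{eq:y}
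a_i-\lambda\psi(\eta_i)=y_i-\tau\gamma .
\end{equation}
The vector $y$ is centered Gaussian, and
\begin{equation}\label{eq:cov}
\E yy^\top=Q-\tfrac23\lambda I+\tfrac19\lambda^2\Sigma\preceq Q-\tfrac59\lambda I,\qquad\text{so that}\quad\Var y_i\le\gamma^2 .
\end{equation}

The weight $\psi$ comes from the estimate used in Bernstein's inequality: $(1-u/3)\phi(u)\le u^2/2$ for $0\le u<3$, because $k!\ge2\cdot3^{k-2}$ for $k\ge2$. Also $\phi(u)\le u^2/2$ for $u\le0$. For $s,s'\in[-r,r]$ we have $\psi(s)\le\min\{1,1-(s'-s)/3\}$, and therefore
\begin{equation}\label{eq:bern}
\psi(s)\,\phi(s'-s)\le\tfrac12(s'-s)^2 .
\end{equation}

Let $F(t)=\frac12\eta^\top Q\eta+\one^\top\eta$. Then $t$ has density proportional to $e^{-F}$, and
\begin{equation}\label{eq:LNF}
LN(x)+K\log x_K=-F(t)-\one^\top\mu .
\end{equation}
We make $F$ convex by relaxing the equation $\eta_i=\log t_i$ to an inequality and charging for the slack. On the cube $B=[e^{-r},e^r]^n$ define
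\begin{align*}
\Gamma(t_i,m_i)&=\max_{|s|\le r}\Big\{sm_i-\tfrac12s^2+\psi(s)\big(t_ie^{-s}-1-m_i+s\big)\Big\},\\
\widetilde F(t)&=\min_{m:\ -r\le m_i\le\log t_i}\Big\{\tfrac12m^\top(Q-\lambda I)m+\one^\top m+\lambda\sum_{i\le n}\Gamma(t_i,m_i)\Big\}.
\end{align*}
Let $G=\{t\in B:y_i\le\tau\gamma\text{ for all }i\}$.

\begin{lem}\label{lem:sur}
The function $\widetilde F$ is convex on $B$, and for $t\in B$,
\begin{equation}\label{eq:gap}
0\le F(t)-\widetilde F(t)\le\sup_{u\in[0,\infty)^n}\Big\{u^\top y-\tau\gamma\,\one^\top u-\tfrac12u^\top\big(Q-\tfrac59\lambda I\big)u\Big\}.
\end{equation}
In particular $\widetilde F=F$ on $G$.
\end{lem}

\begin{proof}
The function $\Gamma$ is a maximum of affine functions, and $Q-\lambda I\succeq0$. The constraints define a convex set of pairs $(t,m)$. Thus $\widetilde F$ is a partial minimum of a jointly convex function, and is convex.

Take $m=\eta$. The expression maximized in $\Gamma$ becomes $s\eta_i-s^2/2+\psi(s)\phi(\eta_i-s)$, which is at most $\eta_i^2/2$ by \eqref{eq:bern}. Hence $\widetilde F\le F$.

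For the other bound, write a feasible $m$ as $\eta-u$ with $u\ge0$. In $\Gamma$ choose $s=\eta_i-\frac23u_i$, which lies between $m_i$ and $\eta_i$ and hence in $[-r,r]$. Then $t_ie^{-s}-1-m_i+s=\phi(\frac23u_i)+u_i\ge u_i$, and $\psi(s)=\psi(\eta_i)-\frac29u_i\ge0$. Also $sm_i-s^2/2=\frac12\eta_i^2-\eta_iu_i+\frac49u_i^2$. So
\[
\Gamma(t_i,m_i)\ge\tfrac12\eta_i^2-\eta_iu_i+\psi(\eta_i)u_i+\tfrac29u_i^2 .
\]
After expanding the quadratic form, the expression minimized in $\widetilde F$ is at least
\[
F(t)-\sum_iu_i\big(a_i-\lambda\psi(\eta_i)\big)+\tfrac12u^\top\big(Q-\tfrac59\lambda I\big)u .
\]
With \eqref{eq:y} this proves \eqref{eq:gap}. On $G$ the supremum in \eqref{eq:gap} is zero.
\end{proof}

\begin{lem}\label{lem:eval}
The function $\widetilde F$ has a Lipschitz constant polynomial in $K$ and $\sigma$. It can be evaluated to accuracy $\eps$ in time polynomial in $K$, $\log\sigma$ and $\log(1/\eps)$.
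\end{lem}

\begin{proof}
The function $\Gamma$ is Lipschitz with an absolute constant, and $\|Q\|\le K\sigma$. So the expression minimized in $\widetilde F$ has a polynomial Lipschitz constant in $(t,m)$. If $m$ is feasible for $t$, then $m_i'=\min\{m_i,\log t_i'\}$ is feasible for $t'$, and $\|m-m'\|\le e\|t-t'\|$. This proves the first claim.

The expression maximized in $\Gamma$ has second derivative in $s$ equal to
\[
-\tfrac13+\tfrac13t_ie^{-s}(1+s-r)\le-\tfrac13+\tfrac13t_ie^{-r}\le0 .
\]
So $\Gamma$ can be computed by bisection. Then $\widetilde F(t)$ is the minimum of a computable Lipschitz convex function over a box, which the ellipsoid method finds \citep[Section 4.3]{GLS88}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
(a) We have $\Var\eta_i\le1/\lambda$ and $\Var y_i\le\gamma^2$. So each of the $3n$ events $\eta_i>r$, $\eta_i<-r$, $y_i>\tau\gamma$ has probability at most $\frac12e^{-\tau^2/2}$, and
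\begin{equation}\label{eq:G}
\Pr(t\notin G)\le2Ke^{-\tau^2/2}.
\end{equation}
The claim follows from \eqref{eq:LNF} and Lemmas~\ref{lem:sur} and~\ref{lem:eval}.

(b) Here $\lambda\ge\tau^2\to\infty$. Fix $\alpha\in(0,1)$ with $(1-\alpha)^2(2+\eps)>2$. Let $G'$ be the compact set of points $x$ such that
\[
|\eta_i|\le r\ \text{ and }\ y_i\le(1-\alpha)\tau\gamma\ \text{ for all }i,\qquad\|c\|\le2,\qquad|\log Z|\le\alpha/8 .
\]
A union bound and \eqref{eq:Z} give $\Pr(G')\to1$. Let $x,x'\in G'$, take $w$ and $s$ as in Lemma~\ref{lem:id}, and put $q=w^\top Qw\ge\lambda\|w\|^2$. We bound the terms of \eqref{eq:id}.

For $\lambda\ge4$ we have $\tau\gamma\ge\lambda/2$, so \eqref{eq:y} gives $a_i\le\lambda\psi(\eta_i)-\alpha\lambda/2\le(1-\alpha/2)\lambda\psi(\eta_i)$. Since $|s|=|\log Z-\log Z'|\le\alpha/4$, inequality \eqref{eq:bern} yields
\[
e^s\sum_ia_i\phi(w_i)\le e^{\alpha/4}(1-\alpha/2)\,q/2\le e^{-\alpha/4}q/2 .
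\]
For $\eta\in[-1,1]^n$ the gradient $\hat x$ of $\log Z$ has norm at most $e^2\|\hat\pi\|$. Hence $|s|\le e^2\sqrt{\kappa q/(K\lambda)}$. Also $|a^\top w|\le\|c\|\sqrt{Kq}$, $\phi(s)\le s^2$ and $|e^s-1|\le2|s|$. Therefore
\[
K\phi(s)+(e^s-1)a^\top w\le\big(e^4\kappa/\lambda+4e^2\sqrt{\kappa/\lambda}\big)q .
\]
As $\kappa/\lambda\to0$, for large $K$ the right side of \eqref{eq:id} is nonpositive for all $x,x'\in G'$. The infimum of the tangent planes of $LN$ at the points of $G'$ is then a finite concave function that equals $LN$ on $G'$.
\end{proof}

\section{MAP inference of topic mixtures in CTM}\label{sec:MAP}

A CTM has topics $\beta_1,\dots,\beta_K$, each a distribution on $V$ terms. To draw a document of length $N\ge1$, one draws $\theta$ from the logistic-normal distribution and then $N$ independent words from $\sum_k\theta_k\beta_k$. If $d_j$ counts the occurrences of term $j$, the log-posterior is, up to a constant,
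\[
f(\theta)=\ell(\theta)+LN(\theta),\qquad\ell(\theta)=\sum_jd_j\log\sum_k\theta_k\beta_{kj}.
\]
MAP inference asks for the maximizer of $f$ on $\overline\Delta_K$. Since $\ell$ is concave, Theorem~\ref{thm:local}(a,b) and Theorem~\ref{thm:global}(b) hold for $f$, with one exceptional set for all documents. The maximizer, however, may lie in that set.

\subsection{Results}

The next two theorems show that the threshold for MAP inference is $K^{1+o(1)}$ when $N$ is polynomial in $K$.

\begin{thm}\label{thm:easy}
Let $0<\delta<1$ and $D=K\log(e(1+N/K))+\log(2/\delta)$. Assume $1/v\ge400D$, which holds if $\lambda^2/\sigma\ge400D$. For any $\mu$ and $\beta$, the set $\mathcal E=\{\theta:\|\xi\|\le1/(5\sqrt v)\}$ is convex, and $f$ is strictly concave on it for every document.

For a document drawn from the model, the following holds with probability at least $1-\delta$. The function $f$ has a unique global maximizer, which lies in $\mathcal E$, and a point with $f(\theta)\ge\max f-\eps$ is found in time polynomial in $K$, $N$, $\log\sigma$ and $\log(1/\eps)$.
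\end{thm}

\begin{thm}\label{thm:hard}
Fix a rational $\eps\in(0,1)$. Consider models with $\mu=0$, $\Sigma=I/\lceil K^{1-\eps}\rceil$ and $N\le K^2$. Suppose that a randomized polynomial-time algorithm, given any such model and a document drawn from it, returns $\log\tilde\theta$ with $f(\theta)\ge\max f-K$ with probability at least $3/4$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{thm}

By Theorem~\ref{thm:local}(a), the objectives in Theorem~\ref{thm:hard} are $p$-concave with $1-p\le\exp\{-(\frac12-o(1))K^{1-\eps}\}$. Even this degree of probable concavity does not make MAP inference easy.

\begin{proof}[Proof of Theorem \ref{thm:easy}]
We have $Kv\le1/400$. On $\mathcal E$, Lemma~\ref{lem:X} and \eqref{eq:v} give $\|X\|\le1/5$, $\|b\|\le\sqrt{Kv}$ and $\|c\|\le\|\xi\|/\sqrt K+\sqrt v$. Hence $\lambda_1(W)\le3/5+4Kv<1$ on $\mathcal E$.

Let $\mathcal O\supset\mathcal E$ be the open set where $\lambda_1(W)<1$. The function $\frac12\|\xi\|^2=-LN-\sum_k\log\theta_k$ is convex along every segment contained in $\mathcal O$. So a segment with endpoints in $\mathcal E$ lies in $\mathcal E$ if and only if it lies in $\mathcal O$. The pairs of endpoints with this property thus form a nonempty subset of $\mathcal E\times\mathcal E$ that is both closed and open. As $\mathcal E$ is homeomorphic to a closed ball, all pairs have the property. So $\mathcal E$ is convex, and $f$ is strictly concave on it.

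Let $\theta^\circ$ be the mixture that generated the document. We bound the likelihood by the counting argument of \citet{Sht87}. Summing over word sequences $\omega$ and topic sequences $(k_1,\dots,k_N)$,
\[
\sum_\omega\sup_\theta\Pr(\omega\mid\theta)\le\sum_{k_1,\dots,k_N}\sup_\theta\prod_i\theta_{k_i}\le\binom{N+K-1}{K-1}\le\big(e(1+N/K)\big)^K .
\]
For the middle step, note that topic sequences with the same counts share a maximizer, so together they contribute at most $1$. The left side bounds $\E\exp\{\sup\ell-\ell(\theta^\circ)\}$. By Markov's inequality and the tail bound for $\|\xi\|$, with probability at least $1-\delta$,
\[
\sup\ell-\ell(\theta^\circ)\le D,\qquad\|\xi^\circ\|\le\sqrt K+\sqrt{2\log(2/\delta)}\le\sqrt{3D}.
\]
The gradient of $-\sum_k\log\theta_k$ with respect to $\eta$ is $K\hat\theta-\one$, which has norm at most $K$. So this term is $L$-Lipschitz in $\xi$, with $L=K/\sqrt\lambda\le\sqrt D/20$. If $f(\theta)\ge f(\theta^\circ)$, then
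\[
\tfrac12\|\xi\|^2\le\tfrac12\|\xi^\circ\|^2+L(\|\xi\|+\|\xi^\circ\|)+D .
\]
Completing squares gives $\|\xi\|\le\|\xi^\circ\|+2L+\sqrt{2D}<4\sqrt D\le1/(5\sqrt v)$. So the unique maximizer on $\mathcal E$ is the unique global maximizer.

Finally, use the coordinates $\theta_k/\pi_k$. On $\mathcal E$ we have $\|\eta\|\le1/5$, so $\mathcal E\subset[e^{-1},e]^K$ and $f$ varies by $O(N+K+\lambda)$ on it. Since $\|\xi\|\le\sqrt\sigma\sum_i|\eta_i|$, the set $\mathcal E$ contains the ball of radius $1/(4K\sqrt\sigma)$ about $\one$ in its affine hull. The ellipsoid method with membership and evaluation oracles \citep[Section 4.3]{GLS88} therefore has the stated running time.
\end{proof}

\citet{SR11} proved worst-case hardness for Dirichlet priors by exploiting their preference for sparse mixtures, in a reduction from Set Cover. We follow that idea. Here typical mixtures are nearly uniform and the document is random, and the preference for sparsity comes from the Jacobian term far in the tail of the prior.

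\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $S_1,\dots,S_M$ be nonempty sets with union $\{1,\dots,V\}$, and let $k^*\le V$ be the least size of a subcover. Computing $k^*$ is NP-hard \citep{Karp72}. Choose a multiple $K\ge2M$ of $M$, of size polynomial in $MV$, which satisfies $K^{\eps/2}\ge MV^3$ and exceeds a large constant depending on $\eps$. For each set, create $K/M$ topics that are uniform on it. Put $\lambda=\lceil K^{1-\eps}\rceil$ and $N=6MVK\le K^2$.

With probability $1-o(1)$ the generating mixture has all $|\eta_i|\le1/2$. Each term then has probability at least $1/(eMV)$, and expected count at least $2K$. By Chernoff's bound, with probability $1-o(1)$ we have $d_j\ge K$ for every $j$. We claim that for every such document
\begin{equation}\label{eq:value}
\Big|\max f-\frac{K^2}{2\lambda k^*}\Big|\le3N\log K .
\end{equation}
Write $u_k=-\log\theta_k$, so that $\eta_i=u_K-u_i$ and $LN=Ku_K-\sum_i(\eta_i+\lambda\eta_i^2/2)$.

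For the lower bound, represent an optimal cover by $k^*$ topics other than topic $K$. Set $\eta_i=s=K/(\lambda k^*)$ on these topics and $\eta_i=0$ elsewhere. Each chosen topic has $\theta_i\ge1/K$, so $\ell\ge-N\log(KV)$. As $u_K\ge s$,
\[
f\ge\frac{K^2}{2\lambda k^*}-\frac K\lambda-N\log(KV).
\]

For the upper bound, take any $\theta$. Let $g=\max_j\min\{u_k:\beta_{kj}>0\}$ and $s=u_K-g$. Some term has probability at most $Ke^{-g}$ and occurs at least $K$ times, so $\ell\le K(\log K-g)$. The topics with $u_k\le g$ cover all terms, so there are at least $k^*$ of them. If $s>0$, none of them is topic $K$, and each has $\eta_i\ge s$. Every other summand $-(\eta_i+\lambda\eta_i^2/2)$ is at most $1/(2\lambda)$. For either sign of $s$,
\[
f\le K\log K+\frac K{2\lambda}+Ks-\frac{\lambda k^*}2\max\{s,0\}^2\le K\log K+\frac K{2\lambda}+\frac{K^2}{2\lambda k^*}.
\]
This proves \eqref{eq:value}.

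The numbers $K^2/(2\lambda k)$, $1\le k\le V$, differ pairwise by at least $K^2/(2\lambda V^2)\ge NK^{\eps/2}/24>10N\log K$. So any value within $K+1$ of $\max f$ determines $k^*$. A document can be simulated in polynomial time with total variation error $o(1)$. Running the supposed algorithm on it, and evaluating $f$ at the output, gives $k^*$ with probability at least $2/3$.
\end{proof}

\subsection{Implication to related models}

\citet{TH13} also consider the dynamic topic model \citep{BL06}, which they formulate with $\Sigma=I/\lambda$. Corollary~\ref{cor:iso} gives the exact threshold for this prior. In the independent factor topic model \citep{PAN09}, the mean depends on latent sources. The hypotheses of Theorems~\ref{thm:global}(a) and~\ref{thm:easy}, and of Theorem~\ref{thm:sample} below, do not involve the mean. These results therefore apply conditionally on any value of the sources.

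\section{A polynomial-time algorithm for posterior inference in CTM}\label{sec:alg}

An exceptional set of small probability can contain the mode, but for a typical document it carries little posterior mass. This is why global probable concavity is enough for sampling.

\begin{thm}\label{thm:sample}
Let $\lambda>1$ and $0<\delta,\eps<1$. Assume $\tau^2\ge2\log(2K/\delta)$, which holds if
\[
(\lambda-1)^2/\sigma\ge2.4\log(2K/\delta).
\]
For any $\mu$, $\beta$ and $N$, Algorithm~\ref{alg} runs in time polynomial in $K$, $N$, $\sigma$ and $1/\eps$. The total variation distance between the law of its output and the posterior of $\theta$, averaged over documents drawn from the model, is at most $\delta+\eps$.
\end{thm}

\subsection{Derivation of the algorithm}

We work in the coordinates $t$, with $B$, $G$ and $\widetilde F$ as in Section~\ref{sec:surrogate}. The likelihood is
\[
e^{\ell}=\Lambda(t)Z(t)^{-N},\qquad\Lambda(t)=\prod_j\Big(\pi_K\beta_{Kj}+\sum_{i\le n}\pi_i\beta_{ij}t_i\Big)^{d_j}.
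\]
The factor $\Lambda$ is log-concave, and we replace the prior $e^{-F}$ by the log-concave function $e^{-\widetilde F}$. The remaining factor $Z^{-N}$ depends on a single affine function of $t$, and we cover it by exponentials. For $l=-N,\dots,N$ put
\[
\zeta_l=e^{l/N},\qquad q_l(t)=\zeta_l^{-N}\exp\{-N(Z(t)/\zeta_l-1)\},\qquad g_l=\Lambda\,q_l\,e^{-\widetilde F}.
\]
Each $g_l$ is log-concave on $B$. The inequality $\log u\le u-1$ gives $q_l\le Z^{-N}$. On $B$ we have $e^{-1}\le Z\le e$, so some $l$ satisfies $Z\le\zeta_l\le e^{1/N}Z$, and for this $l$ we have $q_l\ge Z^{-N}/e$. Thus
\begin{equation}\label{eq:cover}
Z^{-N}\le e\sum_lq_l\le9N\,Z^{-N}\qquad\text{on }B.
\end{equation}
Algorithm~\ref{alg} is rejection sampling with the proposal $\sum_lg_l$.

\begin{algorithm}[t]
\caption{Sampling a topic mixture in CTM}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a document $d$ of length $N$, parameters $\beta,\mu,\Sigma$, accuracy $\eps$.
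\STATE {\bfseries Output:} a topic mixture $\theta$.
\STATE $T:=\lceil200N\log_2(2K)/\eps\rceil$.
\FOR{$T$ rounds}
\STATE Draw $t\in B$ with density proportional to $\sum_lg_l$, up to total variation error $\eps/(2T)$.
\STATE If $t\in G$, then with probability $Z(t)^{-N}/(e\sum_lq_l(t))$ return $(\pi_1t_1,\dots,\pi_nt_n,\pi_K)/Z(t)$.
\ENDFOR
\STATE Return $\pi$.
\end{algorithmic}
\end{algorithm}

\begin{fact}[\citealp{AK91,LV06}]\label{fact:LV}
Let $\varphi$ be convex and $H$-Lipschitz on a cube in $\R^n$ of side at most $3$, and suppose an oracle evaluates it to any requested precision. In randomized time polynomial in $n$, $H$ and $1/\eps'$, one can sample from the density proportional to $e^{-\varphi}$ within total variation $\eps'$. In the same time one can estimate $\int e^{-\varphi}$ within a factor $1\pm\eps'$, with probability at least $1-\eps'$.
\end{fact}

On $B$, the functions $\log\Lambda$ and $\log q_l$ are $O(N)$-Lipschitz. Together with Lemma~\ref{lem:eval}, this shows that Fact~\ref{fact:LV} applies to each $g_l$. To draw a proposal, we estimate the $2N+1$ integrals $\int_Bg_l$, choose $l$ in proportion to the estimates, and sample from $g_l$. Taking $\eps'$ to be a small constant multiple of $\eps/(NT)$ gives the required accuracy and the running time in Theorem~\ref{thm:sample}.

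\subsection{Why are few rounds enough?}

Outside $G$, the function $e^{-\widetilde F}$ may exceed $e^{-F}$, so we must bound the mass that has been added. The tool is an inequality derived from the Wills functional.

\begin{fact}[\citealp{Vit96}]\label{fact:vitale}
A bounded centered Gaussian process $(Y_u)$ satisfies
\[
\E\exp\Big\{\sup_u\big(Y_u-\tfrac12\Var Y_u\big)\Big\}\le\exp\Big\{\E\sup_uY_u\Big\}.
\]
\end{fact}

\begin{lem}\label{lem:mass}
If $\tau^2\ge2\log(2K)$, then $\E\big[1_B(t)\,e^{F(t)-\widetilde F(t)}\big]\le11\log_2(2K)$.
\end{lem}

\begin{proof}
Let $Y_u=u^\top y$, and for integers $j\ge0$ let $U_j=\{u\in[0,\infty)^n:\tau\gamma\,\one^\top u\le j+1\}$. Split the supremum in \eqref{eq:gap} according to the integer part of $\tau\gamma\,\one^\top u$. By \eqref{eq:cov}, on $B$ we get
\[
e^{F-\widetilde F}\le\sum_{j\ge0}e^{-j}\exp\Big\{\sup_{u\in U_j}\big(Y_u-\tfrac12\Var Y_u\big)\Big\}.
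\]
Put $\alpha=\sqrt{2\log K}/\tau<1$. The usual bound on the maximum of $K$ centered Gaussians gives
\[
\E\sup_{u\in U_j}Y_u=\frac{j+1}{\tau\gamma}\,\E\max\{0,y_1,\dots,y_n\}\le(j+1)\alpha .
\]
By Fact~\ref{fact:vitale}, the expectation in the lemma is at most $e^\alpha/(1-e^{\alpha-1})\le2e/(1-\alpha)$. Finally $1-\alpha\ge(1-\alpha^2)/2\ge1/(2\log_2(2K))$, and $4e<11$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
The errors in the $T$ proposals change the law of the output by at most $\eps/2$, so we may assume that the proposals are exact. For a word sequence $\omega$ with log-likelihood $\ell$, define the prior expectations
\[
M_0(\omega)=\E\,e^\ell,\qquad M_1(\omega)=\E[1_G\,e^\ell],\qquad M_2(\omega)=\E\big[1_B\,e^{\ell+F-\widetilde F}\big].
\]
Then $M_0(\omega)$ is the probability of $\omega$, and $M_1/M_0$ is the posterior probability of $G$. For each $t$ we have $\sum_\omega e^\ell=1$. Hence $\sum_\omega M_1\ge1-\delta$ by \eqref{eq:G}, and $\sum_\omega M_2\le11\log_2(2K)$ by Lemma~\ref{lem:mass}.

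Since $\widetilde F=F$ on $G$, an accepted point has density proportional to $1_G\,e^{\ell-F}$. This is the posterior conditioned on $G$. By \eqref{eq:cover}, each round accepts with probability $\alpha\ge M_1/(9NM_2)$. Both the posterior and the law of the output dominate the conditioned posterior multiplied by $\frac{M_1}{M_0}(1-(1-\alpha)^T)$. As $(1-\alpha)^T\le1/(T\alpha)$, their distance is at most
\[
1-\frac{M_1}{M_0}+\frac{M_1}{M_0}\cdot\frac1{T\alpha}\le1-\frac{M_1}{M_0}+\frac{9NM_2}{TM_0}.
\]
Multiplying by $M_0$ and summing over $\omega$ gives at most $\delta+99N\log_2(2K)/T\le\delta+\eps/2$.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

Probable concavity of the logistic-normal function is governed by two quantities, the precision of the prior and the unevenness of its mean. For isotropic covariance the threshold is $2\max\{\log K,\kappa\}$. At the same logarithmic scale a global form of concavity holds, and it makes posterior sampling polynomial for all means and topics. The tractability that \citet{TH13} anticipated is thus true for sampling. For MAP inference with documents of polynomial length, it sets in only at precision $K^{1+o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

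Some questions remain. For general covariance, we do not know whether the constant $2.4$ in the global results can be lowered to $2$. Theorems~\ref{thm:easy} and~\ref{thm:hard} determine only the exponent of the MAP threshold. Our sampler is a complexity result, and we make no claim about its practical speed. Finally, all of our positive results, like \eqref{eq:TH}, concern concentrated priors. Below $2\log K$ concavity can fail at almost every sample, so an efficient sampler for that range would need a different argument.

\end{document}
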